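# AIC AND BIC FOR LINEAR MIXED MODELS WITH SURVEY DATA: A SHARP SAMPLING THRESHOLD

Claude

*Autonomous unpublished manuscript*

Design-based versions of AIC and BIC rest on a weighted estimate of the population log-likelihood. For a mixed model this log-likelihood is not a sum over individuals, and it involves covariances with people who were never sampled. We determine when it can still be estimated at the root-$n$ rate. Let $\kappa$ bound the condition number of the population covariance matrix of a linear mixed model, possibly crossed and misspecified. For multistage Poisson designs with sampling units of bounded size, and under smoothness and moment conditions, an explicit unbiased estimator attains this rate if all inclusion probabilities exceed $\{(\kappa-1)/(\kappa+1)\}^2$ by a fixed margin. The constant is sharp in the worst case over populations. With any smaller sampling fraction, and any design that does not depend on the population values, every estimator loses a power of $n$. We also find the sharp threshold for the likelihood of a random subpopulation. Above the threshold we obtain AIC and BIC for well-identified models with sparse covariance matrices.

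KEY WORDS: AIC; BIC; Census likelihood; Crossed random effects; Informative sampling; Minimax lower bound.

## 1. INTRODUCTION

Survey respondents share households, schools and genes, and analysts often want to describe these links with a mixed model. With data on the whole population, they would maximize the likelihood of each candidate model and compare the results by AIC (Akaike 1974) or BIC (Schwarz 1978). The aim of design-based inference is to recover that analysis from a sample.

Lumley and Scott (2015) did this for fixed-effects regression, where the population log-likelihood is a total that can be estimated with sampling weights. They closed by naming mixed models as a case their method does not reach. The obstacle is that the likelihood contains the inverse and the determinant of the population covariance matrix, of which the sample reveals only a principal submatrix.

There are two main ways of fitting mixed models to survey data. The first inserts weights at each level of a nested model (Pfeffermann et al. 1998; Rabe-Hesketh and Skrondal 2006). It requires the model to follow the stages of the design, and in general it is consistent only when the samples within clusters are large. The second weights the likelihoods of pairs (Rao, Verret, and Hidiroglou 2013; Yi, Rao, and Li 2016), and Lumley and Huang (2023) extend it to crossed and genetic effects. They point out, however, that under misspecification it estimates a different parameter from the population maximum likelihood estimate. This matters in model selection, where most candidates are wrong. We know of no earlier result that says when the population likelihood of a general linear mixed model can be estimated with the usual accuracy.

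In this paper, we show that the answer is a sharp threshold in the sampling fraction, determined by the condition number of the covariance matrix. Above it, an unbiased estimator has root-$n$ accuracy for multistage Poisson designs with bounded sampling units, under smoothness and moment conditions. The design may be informative and need not match the random effects. With identifiability and sparsity conditions added, design-based AIC and BIC follow. Below the threshold there are well-behaved populations for which no estimator has root-$n$ accuracy, under any design chosen without reference to the population values. We end with calculations for twin data and for crossed effects.

## 2. BASIC SETUP

The population consists of $N$ units with fixed responses $y_i$ and covariates $x_i$. The working model is Gaussian, with means $x_i^T\beta$ and covariance matrix $\Xi(\theta)$, where $\theta\in\Theta\subset\mathbb R^p$ includes $\beta$. The model need not be true. Put $r_i=y_i-x_i^T\beta$. The log-likelihood of a set $S$ of units is

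$$\ell_S(\theta)=-\tfrac12\{|S|\log 2\pi+\log\det\Xi_S+r_S^T\Xi_S^{-1}r_S\},$$

where $\Xi_S$ is the principal submatrix on $S$ and $\ell_\emptyset=0$. From a sample $s$ of size $n$ we learn $y_s$, $x_s$ and the function $\Xi_s(\cdot)$. Relationships involving unsampled units are not observed.

The design is built from independent *selections* $a\in\mathcal A$, which succeed with probabilities $f_a$. Unit $i$ is sampled when all selections in a set $\mathcal A_i$ succeed, such as those of its block, its household and itself. This covers stratified, clustered and multiphase Poisson sampling. The $f_a$ may depend on the population values in any way, and they are known for sampled units.

To define the target, we take a *reference design* with the same selections and with probabilities $t_a$ chosen by the analyst. If $R$ denotes a sample from it, the target is

$$\ell(\theta)=E\{\ell_R(\theta)\},\tag{1}$$

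with maximizer $\theta^*$. When every $t_a=1$, these are the census log-likelihood and the census maximum likelihood estimate. Equal probabilities below one give the average log-likelihood of a smaller, noninformative sample, in the spirit of inverse sampling (Rao, Scott, and Benhin 2003). For independent errors these targets differ only by a constant factor. For a mixed model they differ in substance, because larger samples contain more of the dependence.

Define the interaction of a set $S$ by $\psi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\ell_{S'}$. Thus $\psi_{\{i\}}=\ell_i$ and $\psi_{\{i,j\}}=\ell_{ij}-\ell_i-\ell_j$. By inclusion–exclusion, $\ell_R=\sum_{S\subset R}\psi_S$, so

$$\widehat\ell(\theta)=\sum_{S\subset s}\frac{\Pr(S\subset R)}{\Pr(S\subset s)}\,\psi_S(\theta)\tag{2}$$

is exactly unbiased for $\ell(\theta)$. Let $\widehat\theta$ maximize it. With independent errors, (2) is the usual weighted log-likelihood. When the reference design is the actual design, it is the ordinary likelihood $\ell_s$.

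Weighting subsets by their joint inclusion probabilities is classical in graph sampling (Frank 1978). The difficulty is the variance, since (2) can have exponentially many terms with exponentially large weights. Estimators of this kind are known to become unstable below a sampling fraction of one half when counting species (Good and Toulmin 1956) or components of chordal graphs (Klusowski and Wu 2020). Ameli et al. (2025) extrapolate a spectrum from a principal submatrix under an asymptotic freeness assumption, which we do not make.

## 3. MODEL-SELECTION CRITERIA

The regularity conditions R1–R5, the formal theorems and their proofs are in the appendix. R1 bounds the sizes of the sampling units and keeps probabilities away from zero, so that $n$ and $N$ have the same order. R2 and R3 are smoothness and moment conditions, R4 is identifiability, and R5 is sparsity of $\Xi$.

### 3.1 The threshold

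Let $\kappa$ bound the ratio of the largest to the smallest eigenvalue of $\Xi(\theta)$, and put $\gamma=(\kappa-1)/(\kappa+1)$. Define $D(t,f)=1$ for $t\le f$, and

$$D(t,f)=\frac{t^2}{f}+\frac{(1-t)^2}{1-f}=1+\frac{(t-f)^2}{f(1-f)}\qquad\text{for }t>f.$$

Let $D$ be a constant with $\prod_{a\in\mathcal A_i}D(t_a,f_a)\le D$ for all $i$. The condition that governs the problem is

$$\gamma^2D<1.\tag{3}$$

Under R1–R3 and (3), Theorem 1 gives

$$E\sup_\theta\{\widehat\ell(\theta)-\ell(\theta)\}^2=O(N),$$

the same order as for an estimated total. This result needs no nesting or sparsity of $\Xi$.

For the census, $D$ is simply a bound on the sampling weights, so (3) asks that the inclusion probabilities stay above

$$f^*=\left(\frac{\kappa-1}{\kappa+1}\right)^2.\tag{4}$$

For single-stage sampling with smallest probability $f$ and constant reference probability $t$, it asks that

$$t<t^*=f+\frac{2\sqrt{\kappa f(1-f)}}{\kappa-1}.\tag{5}$$

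Theorem 2 shows that neither constant can be improved. It concerns the model

$$y\sim N\{0,\ \theta(\lambda I+K)\},\qquad \lambda=1/(\kappa-1),\tag{6}$$

where $K$ is a relationship matrix with eigenvalues in $[0,1]$, observed on sampled pairs. Suppose the design has sampling fraction $f$ and does not depend on $(y,K)$, and that $t>t^*$. For the census this means $f<f^*$. Then, for some $\delta>0$, every estimator of $\theta^*$, $\ell(\theta)/N$ or $\ell(\theta^*)/N$ has worst-case error at least $N^{-1/2+\delta}$. The populations responsible satisfy R2–R5 and consist of unrelated groups of size $O(\log N)$.

The threshold also applies to simple random sampling. From a simple random sample with fraction $f$, subsample a $\mathrm{Binomial}(N,f')$ number of units, with $f'$ slightly below $f$. This is possible with probability tending to one and yields a Poisson sample. So root-$n$ accuracy in probability is attainable when $t<t^*$, and unattainable in the worst case when $t>t^*$.

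### 3.2 AIC

Let $\widehat U=\partial\widehat\ell/\partial\theta$, $V=Cov\{\widehat U(\theta^*)\}$ and $\mathcal I=-\partial^2\ell(\theta^*)/\partial\theta\,\partial\theta^T$. The design effect matrix is $\Delta=\mathcal I^{-1}V$. Under R1–R4 and (3), Theorem 3 gives

$$E\{\widehat\ell(\widehat\theta)\}=\ell(\theta^*)+\tfrac12 tr\,\Delta+o(1),\qquad E\{\ell(\widehat\theta)\}=\ell(\theta^*)-\tfrac12 tr\,\Delta+o(1).\tag{7}$$

The maximized sample criterion is therefore optimistic by $tr\,\Delta$.

Because $\widehat U$ is not linear in the sampling indicators, the ordinary jackknife overstates $V$ (Efron and Stein 1981). We use the iterated jackknife of Houdré (1997), with the Poisson smoothing of Orlitsky, Suresh, and Wu (2016). Let $\widehat U_{(A)}$ be the score recomputed, with unchanged probabilities, after dropping all units that depend on a selection in $A$. Put

$$\widehat U_{[A]}=\sum_{A'\subset A}(-1)^{|A'|}\widehat U_{(A')},\qquad J_j=\sum_{|A|=j}\ \prod_{a\in A}(1-f_a)\ \widehat U_{[A]}\widehat U_{[A]}^T,$$

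$$\widehat V=\sum_{j\ge1}(-1)^{j+1}\Pr\{\mathrm{Poisson}(\mu)\ge j\}\,J_j(\widehat\theta).$$

With $\widehat{\mathcal J}=-\partial^2\widehat\ell(\widehat\theta)/\partial\theta\,\partial\theta^T$, the criterion is

$$d\mathrm{AIC}=-2\widehat\ell(\widehat\theta)+2\,tr(\widehat{\mathcal J}^{-1}\widehat V).$$

If R5 also holds, the estimated trace is within $e^{-\mu/2}\,tr\,\Delta+o_p(1)$ of $tr\,\Delta$, and it is consistent if $\mu$ grows slowly enough (Theorem 4).

For independent errors, single-stage sampling and $t=E(n)/N$, only $J_1$ is nonzero. Letting $\mu\to\infty$ then gives the criterion of Lumley and Scott (2015) in its finite-population form. For the census target, (7) also shows that $-2\widehat\ell(\widehat\theta)+tr\,\Delta+2p$ is unbiased, up to $o(1)$, for the ordinary AIC of the whole population.

### 3.3 BIC

The criterion of Xu, Chen, and Mantel (2013) becomes $-2\widehat\ell(\widehat\theta)+p\log n$. Consider a finite list of models satisfying R1–R4 and (3). Suppose that one of them has the following property: each rival either has a value of $\ell(\theta^*)$ that is lower by much more than $\sqrt N$, or extends it with extra parameters and gains only $O(1)$. Then that model is selected with probability tending to one (Corollary 1). For the census target, it is the model that BIC would select from the whole population.

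The Wald-based criterion dBIC of Lumley and Scott (2015) is built from an asymptotically normal estimator and an estimate of its covariance matrix. Under the conditions of Theorem 4, $\widehat\theta$ and $\widehat{\mathcal J}^{-1}\widehat V\widehat{\mathcal J}^{-1}$ supply both.

## 4. EXAMPLES

### 4.1 Twins

The interaction $\psi_S$ vanishes whenever $S$ splits into two nonempty parts that are uncorrelated under the model. For twins sampled individually with weights $w_i$, the census estimator is therefore

$$\widehat\ell=\sum_{i\in s}w_i\ell_i+\sum_{\text{twins }\{i,j\}\subset s}w_iw_j(\ell_{ij}-\ell_i-\ell_j).$$

Here, as for any unrelated groups of bounded size, the root-$n$ rate holds at every fixed sampling fraction. The threshold matters when chains of relationships connect large groups.

### 4.2 Classes crossed with families

Suppose children belong to classes of size at most $m_1$ and families of size at most $m_2$, with variance components $\sigma_1^2$ and $\sigma_2^2$ and residual variance $\sigma^2$. The whole population may be connected, yet the condition number is at most $1+(m_1\sigma_1^2+m_2\sigma_2^2)/\sigma^2$.

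With $m_1=25$, $m_2=4$, and variance ratios at most 0.04 and 0.25, we may take $\kappa=3$. Condition (3) then holds for the census if the weights stay below 4. A 10 percent sample satisfies it for reference fractions up to about 62 percent. Table 1 gives other values. For small $f$, the limit $t^*$ is of order $\sqrt f$, so the reference sample can be many times larger than the actual one.

**Table 1. The Census Threshold (4) and the Limiting Reference Fraction (5)**

| $\kappa$ | $f^*$ | $t^*$ at $f=0.01$ | $t^*$ at $f=0.1$ |
|---|---|---|---|
| 1.5 | 0.040 | 0.497 | above 1 |
| 2 | 0.111 | 0.291 | 0.949 |
| 3 | 0.250 | 0.182 | 0.620 |
| 5 | 0.444 | 0.121 | 0.435 |
| 10 | 0.669 | 0.080 | 0.311 |

### 4.3 Alternatives

Pairwise likelihood avoids the threshold by changing the target, and the change can be large. With complete data on milk yields, Lumley and Huang (2023) report a between-herd standard deviation of 0.53 by maximum likelihood, against 0.27 and 0.00 from two pairwise likelihoods. Theorem 2 shows that some such compromise is unavoidable. Below the threshold, no scaling of weights, composite likelihood or imputation scheme can estimate the census parameter at the root-$n$ rate for all the populations considered.

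## 5. DISCUSSION

For fixed-effects models, any fixed sampling fraction is enough to recover the census analysis at the usual rate. For linear mixed models in general, the sample must be large relative to the strength of the dependence, and (4) says how large. A smaller sample still supports likelihood-based model selection for a reference design satisfying (3).

The threshold is a worst case over covariance structures, and special structures can do better. We have not settled the boundary $\gamma^2D=1$ or the exact rate beyond it. The positive results do not cover a few very large primary sampling units, vanishing sampling fractions, maxima on the boundary of $\Theta$, or non-Gaussian working likelihoods.

Our results concern statistical accuracy. Evaluating (2) exactly is easy when the connected groups in the sample are small, but fast algorithms for large connected samples remain to be found.

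## Appendix A: Asymptotics

We take a sequence of populations and designs with $N\to\infty$. The compact box $\Theta$ and the constants $c$, $\kappa>1$ and $D$ are fixed. The letters $C$ and $\vartheta<1$ denote constants, free of $N$ and $\theta$, that may change from line to line. Derivatives in $\theta$ are written $\partial^\alpha$. We pad $\Xi_S^{-1}$ with zeros to size $N\times N$ and put $g=\Xi_R^{-1}r$. Two units are *adjacent* if their covariance is not identically zero.

**R1.** Each unit depends on at most $c$ selections, and each selection affects between 1 and $c$ units. All $f_a,t_a\ge1/c$, and each $f_a$ is either 1 or at most $1-1/c$.

**R2.** $\Xi(\theta)$ is smooth, with condition number at most $\kappa$. The matrices $\Xi$, $\Xi^{-1}$ and each $\partial^\alpha\Xi$ are bounded in spectral norm, uniformly in $N$ and $\theta$.

**R3.** $\sum_i(y_i^2+|x_i|^2)=O(N)$, and $\sup_\theta\sum_iE|\partial^\alpha g_i|^m=O(N)$ for each $m$ and $\alpha$.

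**R4.** $\theta^*$ is bounded away from the boundary of $\Theta$, and $\ell(\theta^*)-\ell(\theta)\ge N|\theta-\theta^*|^2/C$ on $\Theta$.

**R5.** Each unit is adjacent to at most $N^{o(1)}$ others.

The $g_i$ are scaled leave-one-out residuals, so R3 excludes highly influential units. It holds if the data have bounded average moments of all orders and the matrices $\Xi_S^{-1}$ and $\partial^\alpha\Xi$ have uniformly bounded absolute row sums. By (A4) below, the row sums are bounded under R2 whenever the number of units within $k$ steps of any unit is bounded by a fixed polynomial in $k$.

### A.1 The variance bound

For $\xi\in\{0,1\}^{\mathcal A}$, let $P(\xi)$ be the diagonal matrix with entries $\prod_{a\in\mathcal A_i}\xi_a$, and let $S(\xi)$ be the resulting sample. We identify a scalar or vector function $G$ on this cube with its multilinear extension,

$$G(\xi)=\sum_{A\subset\mathcal A}G_A\prod_{a\in A}(\xi_a-t_a).$$

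Products of functions are always formed on the cube first and then extended. Let $\nabla_aG$ be the difference between the values at $\xi_a=1$ and $\xi_a=0$, and let $\nabla_A$ be the iterated difference.

For the actual selection indicators put $\widehat\xi_a=t_a\xi_a/f_a$. These are independent, with means $t_a$ and variances $b_a^2=t_a^2(1-f_a)/f_a$. Write $b_A=\prod_{a\in A}b_a$, and similarly for other products. Then

$$\|G\|^2:=E|G(\widehat\xi)|^2=\sum_Ab_A^2|G_A|^2.\tag{A1}$$

The function $\ell_{S(\xi)}$ equals $\sum_S\psi_S\prod_{a\in\cup_{i\in S}\mathcal A_i}\xi_a$. Its value at $\widehat\xi$ is therefore $\widehat\ell$, and its value at $(t_a)$ is $\ell$.

We treat multiplication by an indicator as an operator, as in the augmented-space method for disordered systems (Mookerjee 1973). Under the weighted norm (A1) this operator is an oblique projection.

**Lemma 1.** *If $f_a<t_a$ for all $a$, then $\|\xi_aG\|^2\le D(t_a,f_a)\|G\|^2$. Hence $\|PG\|\le\sqrt D\,\|G\|$ for functions with values in $\mathbb R^N$.*

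*Proof.* By (A1), we may treat each monomial in the other variables separately. So take $G=G_0+G_1(\xi-t)$. On the cube, $\xi G=\{t+(\xi-t)\}G(1)$. By Cauchy–Schwarz,

$$\|\xi G\|^2=(t^2+b^2)\{G_0+(1-t)G_1\}^2\le\frac{t^2}{f}\left\{1+\frac{(1-t)^2}{b^2}\right\}\|G\|^2=D(t,f)\|G\|^2.$$

Applying this repeatedly to each coordinate gives the second claim. ∎

The distance between two selections is the least graph distance between units that they affect. Let $\operatorname{diam}A$ be the largest distance between members of $A$.

**Lemma 2.** *Assume R1–R3 and (3), and let $F(\xi)=\partial^\alpha\ell_{S(\xi)}(\theta)$. For $l\ge1$ and $L\ge0$,*

$$\sum_{|A|=l,\ \operatorname{diam}A\ge L}b_A^2F_A^2\le CN\vartheta^{\,l+L}.$$

*Also $\max_{|A|=l}|F_A|\le N^{o(1)}$ for each fixed $l\ge1$.*

*Proof.* **Reduction.** The $F_A$ do not depend on the $f_a$, and lowering $f_a$ increases $b_a$. Replace $f_a$ by $\min(f_a,t_a)$, which leaves $D$ unchanged. Then divide every $f_a$ by $1+\eta$. This multiplies each $b_a^2$ by at least $1+\eta$ and $D$ by at most $(1+\eta)^c$, so (3) survives for a small fixed $\eta>0$. For this new design we prove

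$$\sum_{A\ne\emptyset}b_A^2F_A^2\le CN,\tag{A2}$$

$$\sum_{|A|=l,\ \operatorname{diam}A\ge L}b_A^2F_A^2\le C^lN\vartheta^L.\tag{A3}$$

By (A2), the sum over $|A|=l$ for the original design is at most $CN(1+\eta)^{-l}$. A weighted geometric mean of this bound and (A3), with small weight on (A3), gives the first claim. We begin with $\alpha=0$.

**The determinant.** Let $\sigma$ be the midpoint of the extreme eigenvalues of $\Xi$, and put $T=I-\Xi/\sigma$. The spectral norm of $T$ is at most $\gamma$. On the cube,

$$\Xi_S^{-1}=\sigma^{-1}\sum_{k\ge0}P(TP)^k,\qquad\log\det\Xi_S=|S|\log\sigma-\sum_{k\ge1}\frac{tr(TP)^k}{k}.\tag{A4}$$

By Lemma 1, multiplication by $TP$ has norm at most $\gamma\sqrt D<1$.

Let $P^1$ and $P^0$ denote $P$ with $\xi_a$ set to 1 and 0. Both obey the bound in Lemma 1, as does $P^1-P^0$, which has at most $c$ nonzero entries. Telescoping writes $\nabla_a\,tr(TP)^k$ as a sum of at most $ck$ diagonal entries of products, each with $k$ factors $T$ and $k$ such diagonal factors. Thus $\|\nabla_a\,tr(TP)^k\|\le ck(\gamma\sqrt D)^k$.

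By (A1), any $G$ satisfies $\sum_{A\ne\emptyset}b_A^2G_A^2\le\sum_ab_a^2\|\nabla_aG\|^2$. There are at most $cN$ selections, so the nonconstant part of the $k$th trace term has norm at most $C\sqrt N\vartheta^k$. That term is a sum over walks of $k$ steps, so it contributes only to sets of diameter at most $k$. Multiples of $|S|=tr\,P$ are handled as the case $k=0$. Summing over $k\ge L$ proves (A2) and (A3) for this part of $\ell_S$.

**The quadratic form.** Let $q(\xi)=r^T\Xi_{S(\xi)}^{-1}r$. Draw the sample as a subsample of $R$ by writing $\xi_a=\rho_a\zeta_a$, where $\rho_a$ and $\zeta_a$ are independent Bernoulli variables with means $t_a$ and $f_a/t_a$. Then $\widehat\xi_a=\rho_a\widehat\zeta_a$, where $\widehat\zeta_a=t_a\zeta_a/f_a$ has mean 1 and variance $d_a^2=t_a/f_a-1$.

For fixed $\rho$, the coefficient of $\prod_{a\in A}(\zeta_a-1)$ in $q(\rho\zeta)$ is $q_A^\rho=\rho_A\nabla_Aq(\rho)$. Hence

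$$t_Aq_A=E\,q_A^\rho,\qquad Var\,q(\widehat\xi)=Var\,q(\rho)+E\sum_{A\ne\emptyset}d_A^2(q_A^\rho)^2.\tag{A5}$$

Let $\Omega(\xi)=\Xi-\Xi\,\Xi_{S(\xi)}^{-1}\Xi$ be the model's conditional covariance matrix given the sampled responses. The partitioned inverse formula gives

$$q(\rho)-q(\rho\zeta)=g^THg,\qquad H=\{P(\rho)-P(\rho\zeta)\}\,\Omega(\rho\zeta)\,\{P(\rho)-P(\rho\zeta)\},$$

where $g$ depends only on $\rho$. Let $H_A^{ij}$ be the coefficient of $\prod_{a\in A}(\zeta_a-1)$ in entry $(i,j)$. Row $i$ of $H$ vanishes when $\zeta_a=1$ for all $a\in\mathcal A_i$. So $H_A^{ij}=0$ unless $A$ affects both $i$ and $j$, which leaves at most $(c|A|)^2$ pairs. Cauchy–Schwarz, the inequality $2g_i^2g_j^2\le g_i^4+g_j^4$ and symmetry give, for $A\neq\emptyset$,

$$(q_A^\rho)^2\le(c|A|)^2\sum_ig_i^4\sum_j(H_A^{ij})^2.\tag{A6}$$

We need two bounds on $H$. The first holds for every $\rho$. Apply Lemma 1 to functions of $\zeta$, with reference probabilities 1 and actual probabilities all equal to a constant $f_0<1$ such that $\gamma^2f_0^{-c}<1$. In that norm, the $k$th term of (A4) contributes at most $C\vartheta^k$ to any column of $H$. It involves only sets of diameter at most $k+2$. Therefore

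$$\sum_{|A|=l,\ \operatorname{diam}A\ge L}\ \sum_j(H_A^{ij})^2\le C^l\vartheta^L.\tag{A7}$$

Together with (A6), R3 and the first identity in (A5), this proves (A3). With $l=1$ and $L=0$, it also gives

$$Var\,q(\rho)\le\sum_at_a(1-t_a)E\{\nabla_aq(\rho)\}^2\le\sum_aE(q_{\{a\}}^\rho)^2\le CN.$$

The second bound averages over $\rho$, and it is here that the exact constant in (3) is needed. By (A4) and Lemma 1, each column $\Omega_i$ satisfies $E|\Omega_i(\rho\widehat\zeta)|^2=\|\Omega_i\|^2\le C$. For fixed $\rho$, Lemma 1 with probabilities $(1,f_a/t_a)$ shows that the two outer factors of $H$ are bounded multipliers. Thus

$$E\sum_Ad_A^2\sum_j(H_A^{ij})^2\le C.$$

This remains true after dividing the $f_a$ by a further factor $1+\eta'$ close to 1. That change multiplies each $d_a^2$ by at least $1+\eta'$ and affects neither $H_A^{ij}$ nor the law of $\rho$. So $Y_{il}=\sum_{|A|=l}d_A^2\sum_j(H_A^{ij})^2$ satisfies $EY_{il}\le C\vartheta^l$, while $Y_{il}\le C^l$ by (A7). Hölder's inequality gives

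$$E(g_i^4Y_{il})\le(Eg_i^{4m})^{1/m}\,C^{l/m}\,(C\vartheta^l)^{1-1/m}.$$

For a large fixed $m$, this is at most $1+Eg_i^{4m}$ times a geometrically decreasing function of $l$. Multiplying by $(cl)^2$ and summing over $i$ and $l$ bounds the last term of (A5) by $CN$. This proves (A2).

**Derivatives.** Hold $\sigma$ fixed while differentiating. The $k$th term of (A4) becomes a sum of at most $k^{|\alpha|}$ products. In each, at most $|\alpha|$ factors $T$ are replaced by bounded matrices that respect adjacency. The bounds $C\vartheta^k$ therefore persist. In $g^THg$, apply Leibniz's rule and replace $|g_i|$ by $\max_{\alpha'\le\alpha}|\partial^{\alpha'}g_i|$. The argument is otherwise unchanged.

**Single coefficients.** The determinant part $G$ has $\|\nabla_aG\|\le C$, and $b_a^2\ge\eta/c^2$ after the reduction. Its coefficients of order $l$ are therefore bounded. By (A5) and (A7), $|q_A|\le C^l\max_iEg_i^2$. By R3 this maximum is $O(N^{1/m})$ for every $m$. Derivatives are treated in the same way. ∎

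**Theorem 1.** *Assume R1–R3 and (3). For each $\alpha$ there is $\varepsilon>0$ such that*

$$E\sup_\theta|\partial^\alpha(\widehat\ell-\ell)|^{2+\varepsilon}=O(N^{1+\varepsilon/2}).$$

*Proof.* Fix $\theta$. By Lemma 2, the part of $\partial^\alpha(\widehat\ell-\ell)$ with $|A|=l$ has $L^2$ norm at most $C\sqrt N\vartheta^l$. A polynomial of degree $l$ in independent Bernoulli variables with means in $[1/c,1-1/c]$ has $L^4$ norm at most $C^l$ times its $L^2$ norm (O'Donnell 2014, Ch. 10). Interpolating, and summing over $l$, bounds the $L^{2+\varepsilon}$ norm by $C\sqrt N$ for small $\varepsilon$.

On the box $\Theta$, any smooth $G$ satisfies the Sobolev inequality $\sup|G|\le C\sum_{|\alpha'|\le p}\int|\partial^{\alpha'}G|$. Minkowski's inequality completes the proof. ∎

### A.2 Sharpness

The lower bound hides information in one eigenvalue of each of many random blocks. We first calculate exactly how much a sample reveals about that eigenvalue.

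Let $\Pi$ be a uniformly random orthogonal projection of integer rank $\tau M$ on $\mathbb R^{M+1}$, with $0<\tau<1$ and coordinates $0,\dots,M$. Let $K_j$ be its principal submatrix on $1,\dots,j$, and put $X=1-\Pi_{00}$. The eigenvalues of $K_M$ are $1$ (with multiplicity $\tau M-1$), $X$, and $0$. By rotation invariance we may write

$$K_M=\sum_{j<\tau M}o_jo_j^T+X\,o_{\tau M}o_{\tau M}^T,\tag{A8}$$

where $o_1,\dots,o_M$ is a uniformly random orthonormal basis, independent of $X$. Here $X\sim\mathrm{Beta}(a_1,a_2)$, with $a_1=\{(1-\tau)M+1\}/2$ and $a_2=\tau M/2$.

Let $\phi_k$ be the orthonormal polynomial of degree $k$ for this law, with leading coefficient $1/\nu_k>0$. Write $(a)_k=a(a+1)\cdots(a+k-1)$. Rodrigues' formula (Szegő 1975, Ch. 4) and $k$ integrations by parts give, for smooth $\Phi$,

$$E\{\phi_k(X)\Phi(X)\}=\frac{\nu_k}{k!}E^*\Phi^{(k)}(X),\qquad\nu_k^2=\frac{k!\,(a_1)_k(a_2)_k}{(a_1+a_2)_{2k}\,(a_1+a_2+k-1)_k},\tag{A9}$$

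where $X\sim\mathrm{Beta}(a_1+k,a_2+k)$ under $E^*$. The zeros of $\phi_k$ lie in $[0,1]$, so $|\phi_k|\le1/\nu_k$ on that interval.

**Lemma 3.** *For $k\ge1$ and $0\le j\le M$,*

$$\chi_k(j):=E\big([E\{\phi_k(X)\mid K_j\}]^2\big)=\frac{(1/2)_k\,(j/2)_k}{((M+1-j)/2)_k\,(M/2)_k}.$$

*Proof.* The case $j=0$ is trivial. Otherwise we use the polynomial eigenfunction method described by Diaconis, Khare, and Saloff-Coste (2008).

For a symmetric $m\times m$ matrix $Y$, define $h_k(Y)$ by $\det(I-zY)^{-1/2}=\sum_kh_k(Y)z^k$. This is the moment generating function of half a Gaussian quadratic form. Separating the length and direction of the Gaussian vector gives

$$h_k(Y)=\frac{(m/2)_k}{k!}E(e^TYe)^k,\tag{A10}$$

where $e$ is uniform on the unit sphere.

Let $Y$ and $Y'$ be complementary principal blocks of $\Pi$. Then $Y=W_1W_1^T$ and $Y'=W_2W_2^T$ with $W_1^TW_1+W_2^TW_2=I_{\tau M}$. Hence

$$\det(I-zY')=(1-z)^{\tau M}\det\{I+zY/(1-z)\}.$$

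So $h_k(Y')$ equals $(-1)^kh_k(Y)$ plus a fixed linear combination of the $h_i(Y)$ with $i<k$.

Rotating the coordinates outside $1,\dots,j$ leaves $K_j$ fixed. By (A10) and the preceding identity,

$$E(\Pi_{00}^k\mid K_j)=\frac{(-1)^kk!}{((M+1-j)/2)_k}\,h_k(K_j)+\text{terms in }h_i(K_j),\ i<k.$$

Rotating the coordinates $1,\dots,M$ leaves $\Pi_{00}$ fixed, so $E\{h_i(K_j)\mid\Pi_{00}\}=h_i(K_M)\,(j/2)_i/(M/2)_i$. Moreover, $h_i(K_M)$ is a polynomial of degree $i$ in $\Pi_{00}$, with leading coefficient $(-1)^i(1/2)_i/i!$.

Thus the self-adjoint operator $\Phi\mapsto E[E\{\Phi(X)\mid K_j\}\mid X]$ preserves the polynomials of degree at most $k$, for every $k$. It multiplies the coefficient of degree $k$ by the stated ratio. Therefore $\phi_k$ is an eigenfunction with that eigenvalue. ∎

**Theorem 2.** *Let $0<f<t\le1$ and $\gamma^2D(t,f)>1$. Let $R$ include each unit independently with probability $t$, and consider model (6) with $\Theta=[1/\{2(1+\lambda)\},\,2/\lambda]$. There are $\delta>0$ and classes $\mathcal P_N$ of populations, satisfying R2–R5 with common constants, for which the following holds.*

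*Take any designs that do not depend on $(y,K)$ and have $n\le\{f+o(1)\}N$ with probability tending to one. Let $\Psi$ be $\theta^*$, $\ell(\theta^*)/N$, or $\ell(\theta)/N$ at a fixed $\theta$. Then every estimator $\widehat\Psi$ satisfies*

$$\liminf_{N\to\infty}\ \sup_{\mathcal P_N}\ \Pr\big(|\widehat\Psi-\Psi|\ge N^{-1/2+\delta}\big)\ge\tfrac12.$$

*Proof.* We use two priors with matching moments, following Lepski, Nemirovski, and Spokoiny (1999).

**Reduction to Poisson sampling.** Under both priors we permute the unit labels at random, which leaves $\Psi$ unchanged. Any design in the statement then observes a uniformly random set of $n$ units. With probability tending to one, this can be simulated from a Poisson sample with a constant probability slightly above $f$. The inequalities in the hypothesis are strict, so it suffices to treat Poisson sampling. We again call its probability $f$.

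**Choice of rank.** Put $z=\sqrt{(1-f)/f}$, $\varsigma=\sqrt{\tau(1-\tau)}$, $u_1=z\varsigma$ and

$$\Gamma(u)=tu+(1-t)\varsigma^2/u+t(2\tau-1)-\tau.$$

Then

$$2\Gamma(u_1)+1=2\varsigma\{tz+(1-t)/z\}+(2\tau-1)(2t-1).$$

As $\tau$ varies, $(2\varsigma,2\tau-1)$ traces the right half of the unit circle. The maximum of the right side is therefore

$$[\{tz+(1-t)/z\}^2+(2t-1)^2]^{1/2}=\sqrt{D(t,f)}>1/\gamma=2\lambda+1.$$

Fix a rational $\tau\in(0,1)$ with $\Gamma(u_1)>\lambda$. The function $\Gamma$ increases for $u>\varsigma\sqrt{(1-t)/t}$, and $u_1$ is in this range because $f<t$. So there is $u_2\in(0,u_1)$ with

$$\Gamma(u)>\lambda\quad\text{for all }u\ge u_2.\tag{A11}$$

**The priors.** Let $M=k/\eta$, where $\eta$ is a small constant such that $1/\eta$ and $\tau/\eta$ are integers. Write $o_\eta$ for a term that can be made arbitrarily small, for all large $k$, by choosing $\eta$ small.

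Let $K$ have $\lfloor N/M\rfloor$ independent diagonal blocks of the form (A8), and be zero elsewhere. Under the two priors, $X$ has density $1\pm\epsilon_N\phi_k$ relative to its beta law. The $y_i$ are independent random signs, independent of $K$. We take

$$\epsilon_N=(N\bar\chi)^{-1/2},\qquad\bar\chi=k!\left\{\frac{2(f+\eta^{1/4}+2\eta)}{M(1-f-\eta^{1/4})}\right\}^k.$$

By (A9), $\nu_k^2=k!\{2\varsigma^2(1+o_\eta)/M\}^k$, and so

$$\nu_k/\sqrt{\bar\chi}=(u_1+o_\eta)^k.\tag{A12}$$

Since $k!\ge(k/e)^k$, both $\nu_k$ and $\bar\chi$ are at least the $k$th power of a positive constant depending on $\eta$. Take $k=\lfloor c_1\log N\rfloor$, with $c_1>0$ small enough, given $\eta$, that $\epsilon_N\le\nu_k$. Both densities are then nonnegative.

**The samples cannot be distinguished.** The number $j$ sampled from a block is $\mathrm{Binomial}(M,f)$. If $j\le(f+\eta^{1/4})M$, Lemma 3 gives $\chi_k(j)\le\bar\chi$. By Hoeffding's inequality, the opposite event has probability at most $e^{-2k/\sqrt\eta}$. For small $\eta$ this is at most $(f\eta/e)^k\le\bar\chi$. Since $\chi_k\le1$, we obtain $E\chi_k(j)\le2\bar\chi$.

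Relative to the unperturbed beta prior, the data from one block have likelihood ratio $1\pm\epsilon_NE\{\phi_k(X)\mid K_j\}$. Its second moment is at most $1+2/N$. The chi-squared divergence for the whole sample is thus at most $(1+2/N)^{N/M}-1$, which tends to zero. So the total variation distance between the two sample laws tends to zero.

**The targets are far apart.** We have

$$-2\ell(\theta)=tN\log(2\pi\theta)+\Lambda+Q/\theta,$$

where $\Lambda$ and $Q$ are the averages over $R$ of $\log\det(\lambda I+K)_R$ and $y_R^T(\lambda I+K)_R^{-1}y_R$. Since $y_i^2=1$, we have $\theta^*=Q/(tN)\in[1/(1+\lambda),1/\lambda]$.

Within one block, let $v_j$ be the restriction of $o_j$ to $R$, so that $\sum_jv_jv_j^T=I$. Put $v=v_{\tau M}$ and

$$G(x)=\Big(\lambda I+\sum_{j<\tau M}v_jv_j^T+xvv^T\Big)^{-1},\qquad\omega(x)=v^TG(x)v=\frac{\omega(0)}{1+x\,\omega(0)}.$$

Given $X=x$, the expected contributions of the block to $Q$ and $\Lambda$ are $\Phi_1(x)=E\,tr\,G(x)$ and $\Phi_0(x)=-E\log\det G(x)$. The rank-one update formulas, with $G\ge I/(1+\lambda)$, give

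$$\frac{(-1)^k\Phi_1^{(k)}}{k!}=E(\omega^{k-1}v^TG^2v)\ge\frac{E\omega^k}{1+\lambda},\qquad\frac{(-1)^{k-1}\Phi_0^{(k)}}{k!}=\frac{E\omega^k}{k}.\tag{A13}$$

We next bound $\bar\omega=E\,\omega(0)$ from below. The number of reference units in the block equals

$$tr\{G(1)G(1)^{-1}\}=(1+\lambda)\sum_{j\le\tau M}v_j^TG(1)v_j+\lambda\sum_{j>\tau M}v_j^TG(1)v_j.$$

By exchangeability and concavity, each term in the first sum has mean $E\,\omega(1)\le\bar\omega/(1+\bar\omega)$. Since $G(1)\le G(0)$, each term in the second has mean at most $\bar\omega$. Hence

$$t\le(1+\lambda)\tau\frac{\bar\omega}{1+\bar\omega}+\lambda(1-\tau)\bar\omega=\frac{(\tau+\lambda)u-\varsigma^2}{u^2+(2\tau-1)u-\varsigma^2},\qquad u=\frac1{\bar\omega}+1-\tau.$$

The denominator equals $(1+\bar\omega)/\bar\omega^2>0$, so this rearranges to $\Gamma(u)\le\lambda$. By (A11), $u<u_2$.

For $k\ge1+2/\lambda$ and $x\in[0,1]$, the function $\{w/(1+xw)\}^k$ is convex in $w\in[0,1/\lambda]$. It is also convex in $x$. Since $E^*X=1-\tau+o_\eta$, two applications of Jensen's inequality give

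$$E^*E\,\omega(X)^k\ge(1/\bar\omega+E^*X)^{-k}\ge(u_2+o_\eta)^{-k}.\tag{A14}$$

Write the means of $Q$ and $\Lambda$ under the two priors as $Q_0\pm e_1$ and $\Lambda_0\pm e_0$. By (A9) and (A12)–(A14),

$$|e_1|\ge\frac{\lfloor N/M\rfloor}{(1+\lambda)\sqrt N}\left(\frac{u_1+o_\eta}{u_2+o_\eta}\right)^k,\qquad|e_0|\le\frac{1+\lambda}{k}|e_1|.$$

Fix $\eta$ small enough that the ratio in parentheses exceeds a constant greater than 1, and then fix $c_1$. As $k=\lfloor c_1\log N\rfloor$, there is $\delta>0$ with $|e_1|\ge N^{1/2+2\delta}$ for large $N$.

Both $Q$ and $\Lambda$ are sums of independent block contributions of size $O(M)$. They therefore lie within $O_p(\sqrt{N\log N})$ of their means. Now $\theta^*=Q/(tN)$, the function $\ell(\theta)$ is linear in $Q$ and $\Lambda$, and $-2\ell(\theta^*)=tN\log Q+\Lambda+\text{const}$, with $tN/Q\in[\lambda,1+\lambda]$. Since $e_0=o(e_1)$, each choice of $\Psi$ concentrates under the two priors at values at least $N^{-1/2+2\delta}/C$ apart.

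An estimator with error below $N^{-1/2+\delta}$ would thus identify the prior. Because the total variation distance tends to zero, its two probabilities of a larger error must sum to at least $1-o(1)$.

**Regularity.** R2 and R5 hold by construction. R4 follows from

$$\ell(\theta^*)-\ell(\theta)=\tfrac12tN\{\theta^*/\theta-1-\log(\theta^*/\theta)\}.$$

For R3, note that $\theta g$ does not depend on $\theta$. Each $\theta g_i$ is a sum of random signs whose coefficient vector has length at most $1/\lambda$. By Khintchine's inequality, the prior mean of $\sum_iE|\theta g_i|^m$ is at most $C_mN$.

The probability that this sum exceeds $2^mC_mN$ is at most $2^{-m}$, by Markov's inequality. For each fixed $m\ge1$ it also tends to zero, by Chebyshev's inequality over the independent blocks. Summing over $m$, all these bounds hold together with probability tending to one. Take $\mathcal P_N$ to be the constructed populations for which they hold. ∎

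### A.3 AIC and BIC

**Theorem 3.** *Assume R1–R4 and (3). Then $\widehat\theta-\theta^*=\mathcal I^{-1}\widehat U(\theta^*)+O_p(N^{-1})=O_p(N^{-1/2})$, and (7) holds.*

*Proof.* We follow the expansion of Lumley and Scott (2015), using Theorem 1 to control the remainders. Let $B=\widehat\ell-\ell$, and let $Z$ be the supremum over $\Theta$ of the norms of its first two derivatives. Then $EZ^{2+\varepsilon}=O(N^{1+\varepsilon/2})$ for some $\varepsilon\in(0,1]$. By R4,

$$N|\widehat\theta-\theta^*|^2/C\le\ell(\theta^*)-\ell(\widehat\theta)\le B(\widehat\theta)-B(\theta^*)\le Z|\widehat\theta-\theta^*|.$$

So $|\widehat\theta-\theta^*|\le CZ/N$, and both middle terms are at most $CZ^2/N$.

By R2–R4, the third derivatives of $\ell$ are $O(N)$ and $\mathcal I^{-1}=O(N^{-1})$. When $Z/N$ is small, $\widehat\theta$ is interior, and expanding $\widehat U(\widehat\theta)=0$ gives $\widehat\theta-\theta^*=\mathcal I^{-1}\widehat U(\theta^*)+O(Z^2/N^2)$. Put $W=\widehat U(\theta^*)^T\mathcal I^{-1}\widehat U(\theta^*)$. Taylor expansion gives

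$$\ell(\theta^*)-\ell(\widehat\theta)=W/2+O(Z^3/N^2),\qquad B(\widehat\theta)-B(\theta^*)=W+O(Z^3/N^2).$$

Whatever the value of $Z$, both remainders are also $O(Z^2/N)$. They are therefore always $O(Z^{2+\varepsilon}/N^{1+\varepsilon})$, which has expectation $o(1)$. Finally, $EB(\theta^*)=0$ and $EW=tr\,\Delta$. ∎

**Corollary 1.** *Take finitely many models satisfying R1–R4 and (3), with maximized targets $\ell_m^*$. Suppose that for every $m\ne0$, either $(\ell_0^*-\ell_m^*)/\sqrt N\to\infty$, or model 0 is obtained by fixing some parameters of model $m$ and $\ell_m^*-\ell_0^*=O(1)$. Then model 0 minimizes $-2\widehat\ell(\widehat\theta)+p\log n$ with probability tending to one.*

*Proof.* The preceding proof gives $\widehat\ell_m(\widehat\theta_m)=\ell_m^*+B_m(\theta_m^*)+O_p(1)$, with $B_m(\theta_m^*)=O_p(\sqrt N)$. This disposes of rivals of the first kind.

For the second kind, R4 gives $|\theta_m^*-\theta_0^*|=O(N^{-1/2})$, so $B_m(\theta_m^*)-B_m(\theta_0^*)=O_p(1)$. The gain in $\widehat\ell$ is then $O_p(1)$, while the extra penalty tends to infinity in probability. ∎

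**Theorem 4.** *Assume R1–R5 and (3). For fixed $\mu>0$, $\widehat V=V_\mu+o_p(N)$, where $V_\mu$ is nonrandom and*

$$(1-e^{-\mu/2})V\le V_\mu\le(1+e^{-\mu/2})V.$$

*Hence $|tr(\widehat{\mathcal J}^{-1}\widehat V)-tr\,\Delta|\le e^{-\mu/2}\,tr\,\Delta+o_p(1)$. If $\mu\to\infty$ slowly enough, then $\widehat V=V+o_p(N)$ and the trace is consistent. If the eigenvalues of $V/N$ are bounded away from zero, then $V^{-1/2}\mathcal I(\widehat\theta-\theta^*)\xrightarrow{d}N(0,I)$.*

*Proof.* **The mean.** Work first at $\theta^*$, and let $U(\xi)$ be the score of $\ell_{S(\xi)}$. Put $V^{(l)}=\sum_{|A|=l}b_A^2U_AU_A^T$, so that $V=\sum_{l\ge1}V^{(l)}$.

Now $\widehat U_{[A]}=\widehat\xi_A\,(\nabla_AU)(\widehat\xi)$. The two factors are independent, and $(1-f_a)E\widehat\xi_a^{\,2}=b_a^2$. Hence

$$EJ_j=\sum_l\binom ljV^{(l)}.\tag{A15}$$

Let $V_\mu$ be the mean of $\widehat V$ with $\theta^*$ in place of $\widehat\theta$, and let $Y\sim\mathrm{Poisson}(\mu)$. The coefficient of $V^{(l)}$ in $V_\mu$ is

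$$1-E\sum_{j=0}^Y(-1)^j\binom lj=1-E\left\{(-1)^Y\binom{l-1}{Y}\right\}=1-e^{-\mu}\mathcal L_{l-1}(\mu),$$

where $\mathcal L_{l-1}$ is the Laguerre polynomial. The inequality $|\mathcal L_{l-1}(\mu)|\le e^{\mu/2}$ (Szegő 1975, section 7.21) gives the bounds on $V_\mu$.

**Reduction to one term.** By (A15) and Lemma 2, $E\,tr\,J_j\le C^jN$ at every $\theta$. The same holds with $U$ replaced by any of its derivatives. Leibniz's rule, Cauchy–Schwarz and the Sobolev inequality then give $E\sup_\theta|\partial J_j/\partial\theta|\le C^jN$.

Since $\Pr(Y\ge j)\le\mu^j/j!$, replacing $\widehat\theta$ by $\theta^*$ changes $\widehat V$ by $O_p(\sqrt N)$. The tail of the series over $j$ has expected norm at most an arbitrarily small multiple of $N$. It remains to show that $J_j-EJ_j=o_p(N)$ at $\theta^*$ for each fixed $j$.

**Localization.** Let $U^\circ$ keep only the terms of $U$ with $1\le|A|\le L$ and $\operatorname{diam}A\le L$, and define $J_j^\circ$ from it. The constant term of $U$ is zero at $\theta^*$. By Lemma 2, (A15) and Cauchy–Schwarz, both $N^{-1}E|U(\widehat\xi)-U^\circ(\widehat\xi)|^2$ and $N^{-1}E|J_j-J_j^\circ|$ tend to zero as $L\to\infty$, uniformly in $N$.

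Fix $L$, order the selections, and group the terms of $U^\circ(\widehat\xi)$ and of $J_j^\circ$ by the first selection in $A$. By R5 and the last claim of Lemma 2, each is a sum of $O(N)$ variables bounded by $N^{o(1)}$, with a dependency graph of degree $N^{o(1)}$.

Joint cumulants vanish on disconnected sets of variables, as in Janson (1988). Every cumulant of fixed order of these sums is therefore at most $N^{1+o(1)}$ in absolute value. The second cumulant gives $J_j^\circ-EJ_j^\circ=o_p(N)$. The cumulants of $N^{-1/2}U^\circ(\widehat\xi)$ of order three or more tend to zero, so it is asymptotically normal along any subsequence on which its covariance converges.

Letting $L\to\infty$ gives the same conclusions for $J_j$ and $\widehat U(\theta^*)$. Theorems 1 and 3 give $\widehat{\mathcal J}=\mathcal I+O_p(\sqrt N)$ and transfer the normal limit to $\widehat\theta$. A diagonal argument handles slowly growing $\mu$. ∎
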